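# Variance Reduction for Uniform Convergence of Smooth Losses beyond Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform convergence is the standard justification for Empirical Risk Minimization (ERM). For general convex Lipschitz losses it requires a sample size linear in the dimension $d$, in every $\ell_p$ geometry. Smoothness does not change this in Euclidean space, and it has been suggested that the same holds for other $\ell_p$ norms. We show otherwise. For $1\le p\le2$ with conjugate exponent $q$, and for arbitrary losses that are $\ell_p$-smooth on $\mathbb R^d$, convex or not, the sample complexity of $\alpha$-uniform convergence on the unit ball is $\Theta(\min\{q,\log d\}\,d^{2/q}/\alpha^2)$. On the $\ell_1$ ball this is $\Theta(\log d/\alpha^2)$, and smoothness on the ball alone suffices. The dimension factor is the size of the largest nearly Euclidean subspace of the dual space. The same quantity gives the exact rate for Schatten norms with $p\le2$, and the rate for every symmetric norm up to logarithms. For convex losses in $\ell_p$ and Schatten geometry, we also determine the sample complexity of ERM up to a factor $\log^2(1/\alpha)$. The proofs resemble variance reduction in private optimization: the loss is written as a sum of differences between nearby points, and each difference is controlled by KL duality.

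## 1. Introduction

Most learning algorithms minimize a training loss in the hope that the population loss will follow. Uniform convergence guarantees this for all algorithms at once. For linear predictors, a norm constraint makes it nearly free of the dimension [13]. General losses behave differently. Uniform convergence can fail for convex Lipschitz losses in Hilbert space [20], and Feldman [9] proved that both uniform convergence and ERM need $\Omega(d)$ samples in every $\ell_p$ geometry. The matching upper bounds are $\widetilde O(d/\alpha^2)$ for uniform convergence and, for ERM, $\widetilde O(d/\alpha)$ plus the cost of learning linear functions [7].

Much of optimization theory also assumes smoothness, so it matters whether this assumption changes the picture. Feldman gave a smooth counterexample in $\ell_2$ and remarked that it can be adapted to other $\ell_p$ norms. To our knowledge, the best bounds for general smooth losses have remained linear in $d$, even on the $\ell_1$ ball. Population guarantees in that setting have instead been proved for one algorithm at a time [4].

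We settle this question using an argument that resembles an idea from private optimization. Xu et al. [24], building on SPIDER [8] and its private version [2], express a gradient as an occasional full estimate plus a sum of differences. The sensitivity of a difference is proportional to the distance moved, so short moves need little noise. They also remove a maximization over distributions by KL duality. Both steps have analogues here, with overfitting in the role of privacy loss. A model is approached through increasingly accurate random roundings. The $m$-th order rounding reveals $O(m)$ times more information about the model than the first, but contributes a difference of size only $O(1/m)$. The resulting errors are summable.

We make three contributions.

1. **Uniform convergence.** We bound the uniform deviation of any smooth loss by the information cost of rounding the unit ball. For $\ell_1$, this reduces the dependence on $d$ from linear to logarithmic. Any Hölder exponent of the gradient is enough for a logarithmic dependence.
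2. **ERM.** For convex smooth losses, the same cost replaces $d$ in the $d/\alpha$ term of [7].
3. **Matching lower bounds.** Euclidean subspaces of the dual space yield convex hard instances. They match the upper bounds as shown in Table 1.

**Table 1.** Sample complexity for smooth losses with $G=L=1$ and small $\alpha$. Here $1\le p\le2$, $1/p+1/q=1$, and $q_d=\min\{q,\log(ed)\}$. The notation $\widetilde\Theta$ hides only $\log^2(1/\alpha)$. The earlier general bounds are linear in the ambient dimension, which is $s^2$ in the last row.

| Geometry | Uniform convergence | ERM (convex losses) |
|---|---|---|
| $\ell_1^d$ | $\Theta(\log d/\alpha^2)$ | $\Theta(\log d/\alpha^2)$ |
| $\ell_p^d$ | $\Theta(q_d\,d^{2/q}/\alpha^2)$ | $\widetilde\Theta(q_d\,d^{2/q}/\alpha+q_d/\alpha^2)$ |
| Schatten-$p$, $s\times s$ | $\Theta(s^{1+2/q}/\alpha^2)$ | $\widetilde\Theta(s^{1+2/q}/\alpha+q_s/\alpha^2)$ |

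## 2. Related Works

**Uniform convergence and ERM.** The closest works are [9] and [7]. Our hard instances follow Feldman's scheme of randomly activated bumps. Our analysis of ERM uses the reduction to Bregman divergences of Carmon, Livni and Yehudayoff [7]. Nearly dimension-free bounds are known when the loss depends on the model through linear predictions [11, 13, 21]. We assume no such structure.

**Sparsification.** Random rounding is Maurey's method [18]. Its bias on smooth functions was bounded by Acharya et al. [1] and by González, Guzmán and Paquette [12], and Lemma 1 below is their argument. The latter paper also uses multilevel differences to reduce the bias of private gradients. A union bound at a single level would give the rate $(\log d/n)^{1/3}$ on the $\ell_1$ ball, although we have not seen this recorded. The sharp rates need differences that are small for every outcome of the rounding, and an information cost in place of a count of sparse vectors.

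**Chaining and convex geometry.** Our telescoping argument is a form of chaining, which was combined with KL bounds in [3, 5]. The threshold argument in Proposition 1 follows the margin analysis of voting classifiers [19]. Dvoretzky's theorem [10, 16] has previously been used to transfer oracle lower bounds between geometries [14].

## 3. Preliminaries

### 3.1 Learning with Smooth Losses

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge2$, with unit ball $B$ and dual norm $\|\cdot\|_*$. The sample $S=(\xi_1,\dots,\xi_n)$ is drawn independently from $P$, and $P_n$ is its empirical measure. For a measurable loss $f$, write $F(x)=Pf(x;\cdot)$ and $F_S(x)=P_nf(x;\cdot)$. We study

$$
\mathcal U_n=\mathbb E\sup_{x\in B}|F_S(x)-F(x)|,\qquad
\mathcal E_n=\mathbb E\sup_{\hat x\in\arg\min_BF_S}\Big(F(\hat x)-\min_BF\Big).
$$

As in [7, 9], the second quantity concerns the worst empirical minimizer. The sample complexity of either quantity is the sample size beyond which it is at most $\alpha$ for all admissible losses and distributions. The constants $c,C$, and those hidden by $\lesssim$, are absolute unless stated otherwise.

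**Assumption 1 (Smoothness).** For every $\xi$, we have $f(0;\xi)=0$, $\|\nabla f(0;\xi)\|_*\le G$, and
$$\|\nabla f(x;\xi)-\nabla f(y;\xi)\|_*\le L\|x-y\|\quad\text{for all }x,y\in\mathbb R^d.$$

The condition $f(0;\xi)=0$ is a normalization. It shifts $F_S-F$ by an amount independent of $x$.

**Assumption 2 (Convexity).** Each $f(\cdot;\xi)$ is convex. Among the upper bounds, only Theorem 3 uses this.

### 3.2 Three Geometric Quantities

**Definition 1 (Linear complexity).** $\Gamma$ is the least constant such that $\mathbb E\|P_nu-Pu\|_*\le\Gamma/\sqrt n$ for every $n$ and every random vector $u$ with $\|u\|_*\le1$.

**Definition 2 (Dvoretzky dimension).** $k$ is the largest integer for which some linear map $J:\mathbb R^k\to\mathbb R^d$ satisfies $\frac12\|v\|_2\le\|Jv\|_*\le\|v\|_2$ for all $v$.

**Definition 3 (Rounding).** Fix finite sets $\mathcal A_1,\dots,\mathcal A_\ell$ of vectors, called atoms, with distributions $\pi_1,\dots,\pi_\ell$ on them. Suppose that $\|a\|\le r_j$ on $\mathcal A_j$ and that $\sum_jr_j^2\le1$. A *rounding of cost* $K\ge1$ assigns to each $x\in B$ independent random atoms $a_j\sim\mu_{x,j}$ in $\mathcal A_j$ such that

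$$
\mathbb E\sum_ja_j=x,\qquad \sum_j\mathrm{KL}(\mu_{x,j}\|\pi_j)\le K.
$$

We write $y_m$ for the average of $m$ independent copies of $\sum_ja_j$. The joint law of the atoms defining $y_m$ has KL divergence at most $mK$ from a product prior that does not depend on $x$.

On the $\ell_1$ ball, one atom from $\{0,\pm e_1,\dots,\pm e_d\}$ gives cost $O(\log d)$. In this example $\|y_m-x\|_1$ need not be small until $m$ is of order $d$. The rounding approximates the values of smooth functions long before it approximates $x$.

## 4. Uniform Convergence by Recursive Rounding

Remove the linear part of the loss by setting $g(x;\xi)=f(x;\xi)-\langle\nabla f(0;\xi),x\rangle$, and let $g_m(x;\xi)=\mathbb E\,g(y_m;\xi)$. The counterpart of the SPIDER estimator is

$$
g=g_1+\sum_{m=1,2,4,\dots}(g_{2m}-g_m).\tag{1}
$$

The first term plays the part of the full estimate. To represent a difference, we pair the atoms of $y_{2m}$ and keep one from each pair at random. This produces a copy of $y_m$ through many short, independent, centered moves. Averaged over the choices, the loss changes by at most $L/(2m)$, whatever the atoms are. KL duality then bounds the statistical error of this difference by a multiple of $(L/m)\sqrt{mK/n}$, which is summable over dyadic $m$.

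The theorems in this section and the next two are proved in Appendix B.

**Theorem 1.** Suppose that Assumption 1 holds and that $B$ has a rounding of cost $K$. Then $\Gamma\le6\sqrt K$ and

$$
\mathcal U_n\le\frac{G\Gamma+100L\sqrt K}{\sqrt n}.
$$

For the $\ell_1$ ball, $\mathcal U_n\lesssim(G+L)\sqrt{\log(ed)/n}$ holds even if the losses are defined and smooth only on $B$.

**Remark 1.** Theorem 1 shows that Feldman's smooth construction cannot extend to $p=1$. For $1<p\le 2$ it does extend if smoothness is required only on $B$, so some assumption outside $B$ is necessary there.

To see this, take $e^{\Omega(d)}$ sign vectors at pairwise Hamming distance at least $d/4$, scaled to unit $\ell_q$ norm. Put $\gamma=1-(3/4)^{1/q}$. Distinct vectors satisfy $\|(w+w')/2\|_q\le1-\gamma$. Hence at most one of the bumps $\frac12(\langle w,x\rangle-1+\gamma)_+^2$ is nonzero at any point of $B$, and every sum of bumps is 1-smooth on $B$. Each bump reaches the height $\gamma^2/2$. The argument of [9] then requires $\Omega(d)$ samples at accuracy of order $q^{-2}$.

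**Remark 2.** Theorem 1 transfers empirical guarantees to the population without reference to the algorithm. For example, private Frank–Wolfe [22] has excess empirical risk $\widetilde O((n\varepsilon)^{-2/3})$ on the $\ell_1$ ball, where $\varepsilon$ is the privacy parameter. Its population risk therefore obeys the same bound plus $O(\sqrt{\log d/n})$. This rate was previously obtained with a dedicated algorithm [4].

A Lipschitz gradient is more than a logarithmic dependence on $d$ requires.

**Theorem 2.** On the $\ell_1$ ball, take $G\le1$ and replace smoothness by $\|\nabla f(x;\xi)-\nabla f(y;\xi)\|_\infty\le\|x-y\|_1^\nu$ on $B$, where $0<\nu\le1$. Suppose that $\rho=\log(ed)/n\le1$. With constants depending only on $\nu$,

$$
\mathcal U_n\lesssim
\begin{cases}
\sqrt\rho,&\nu>1/2,\\
\sqrt\rho\,\log(e/\rho),&\nu=1/2,\\
\rho^\nu,&\nu<1/2.
\end{cases}
$$

If $d\ge\max\{n^2,2^{12}\}$, some convex loss in this class has $\mathcal U_n\gtrsim\rho^\nu$ and $\mathcal E_n\gtrsim\rho^\nu$.

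## 5. ERM with Convex Losses

ERM can succeed before uniform convergence does. After subtracting its tangent plane at the population minimizer, a convex loss is nonnegative. For nonnegative losses, a one-sided comparison holds at a faster rate.

**Proposition 1.** Suppose that each $f(\cdot;\xi)$ is nonnegative and $L$-smooth on $\mathbb R^d$, and at most $2L$ on $B$. If $B$ has a rounding of cost $K\le n$, then

$$
\mathbb E\sup_{x\in B}\big(F(x)-43F_S(x)\big)\le\frac{CLK\log^2(en/K)}{n}.
$$

**Theorem 3.** Under Assumptions 1 and 2, if $B$ has a rounding of cost $K\le n$, then

$$
\mathcal E_n\le\frac{86(G+L)\Gamma}{\sqrt n}+\frac{CLK\log^2(en/K)}{n}.
$$

## 6. Matching Lower Bounds

A Euclidean subspace of the dual space gives a linear map from $B$ onto a set that is close to a Euclidean ball. We place bumps on that ball and pull them back.

**Theorem 4.** For every norm and every $n$, there are instances satisfying Assumptions 1 and 2 for each of the bounds

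$$
\mathcal U_n\ge cL\min\{1,\sqrt{k/n}\},\qquad \mathcal E_n\ge cL\min\{1,k/n\}.
$$

For $\ell_p^d$ with $1\le p\le2$, some linear loss has $\mathcal E_n\ge cG\min\{1,\sqrt{q_d/n}\}$. The same holds for the Schatten-$p$ norm on $s\times s$ matrices, $s\ge2$, with $q_s$ in place of $q_d$.

It remains to compare the cost $K$ with the dimension $k$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Theorem 5.** Let $1\le p\le2$. There are roundings with the following costs.

1. For $\ell_p^d$: $K\lesssim q_d\,d^{2/q}\lesssim k$. Moreover, $\Gamma\lesssim\sqrt{q_d}$.
2. For Schatten-$p$: $K\lesssim s^{1+2/q}\lesssim k$. Moreover, $\Gamma\lesssim\sqrt{q_s}$.
3. For every symmetric norm on $\mathbb R^d$: $K\lesssim k\log^4(ed)$.

Theorems 1, 3, 4 and 5 give all entries of Table 1. For every symmetric norm, they place the sample complexity of uniform convergence between $ck/\alpha^2$ and $Ck\log^4(ed)/\alpha^2$.

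## 7. Conclusion

For smooth losses in $\ell_p$, Schatten and symmetric geometries, the obstruction to uniform convergence is the largest Euclidean subspace of the dual space. Its dimension can be exponentially smaller than $d$. Two questions remain open. We do not know whether $K$ and $k$ agree up to logarithmic factors for every norm, or whether the factor $\log^2(1/\alpha)$ for ERM can be removed.

---

# Supplementary Material

## A. Lemmas

### A.1 Standard Facts

**(F1) Efron–Stein and bounded differences [15].** Let $Z$ be a function of independent variables. Then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$ whenever $Z_j$ is a function of all the variables except the $j$-th. If changing the $j$-th variable changes $Z$ by at most $c_j$, then $\operatorname{Var}Z\le\frac14\sum_jc_j^2$, and each tail of $Z-\mathbb EZ$ at $t$ is at most $\exp(-2t^2/\sum_jc_j^2)$.

**(F2) Dvoretzky–Milman [10, 16].** Suppose that $\|u\|_*\le b\|u\|_2$ on a subspace, and let $\zeta$ be a standard Gaussian vector in that subspace. Then $k\ge c(\mathbb E\|\zeta\|_*/b)^2$.

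**(F3) Binomial lower tails [17].** Take $N\ge1$ independent averages of $n$ random signs. With probability at least $c$, one of them has absolute value at least $c\min\{1,\sqrt{\log(eN)/n}\}$.

**(F4) Type [6].** In $\ell_q$ and Schatten-$q$ with $2\le q<\infty$, independent random signs $\sigma_i$ satisfy $\mathbb E\|\sum_i\sigma_iu_i\|^2\le(q-1)\sum_i\|u_i\|^2$.

**(F5) Spheres [23].** The unit sphere of $\mathbb R^N$ contains a set of at least $\max\{2,e^{cN}\}$ points with pairwise inner products at most $1/2$. It also has a $1/4$-net of at most $9^N$ points, and every $N\times N$ matrix $U$ satisfies $\|U\|_{\rm op}\le2\max u^\top Uv$ over pairs of net points.

### A.2 Rounding and KL Duality

**Lemma 1.** If $g$ is $L$-smooth and $v_1,\dots,v_N$ are independent, bounded and centered, then

$$
\Big|\mathbb E\,g\Big(y+\sum_iv_i\Big)-g(y)\Big|\le\frac L2\sum_i\mathbb E\|v_i\|^2.
$$

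In particular, $|\mathbb E\,g(y_m)-g(x)|\le2L/m$ for every $x\in B$.

*Proof.* Add the $v_i$ one at a time. At each step, the first-order Taylor term has mean zero and the remainder is at most $\frac L2\|v_i\|^2$ in absolute value. For the last claim, $y_m-x$ is a sum of centered atoms divided by $m$. Their squared norms sum to at most $m\sum_j(2r_j/m)^2\le4/m$. ∎

**Lemma 2.** Let $\Pi$ be a distribution on a finite set, and let $\mathcal Q$ be a family of distributions with $\mathrm{KL}(Q\|\Pi)\le H$, where $H\ge1$. For a bounded function $\psi(t;\xi)$, put $\psi_Q(\xi)=\mathbb E_{t\sim Q}\psi(t;\xi)$.

(a) If $\mathbb E_{t\sim Q}\psi(t;\xi)^2\le v^2$ for all $Q\in\mathcal Q$ and all $\xi$, then $\mathbb E\sup_Q|P_n\psi_Q-P\psi_Q|\le4v\sqrt{H/n}$.

(b) If $0\le\psi\le1$, then $\mathbb E\sup_Q\big(\frac12P\psi_Q-P_n\psi_Q\big)\le H/n$.

*Proof.* Both parts use the duality inequality

$$
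\mathbb E_QZ\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^Z.\tag{2}
$$

(a) Fix the sample. For independent signs $\sigma_i$ and $\lambda>0$, define

$$
Z_\pm(t)=\pm\lambda\sum_i\sigma_i\psi(t;\xi_i)-\frac{\lambda^2}{2}\sum_i\psi(t;\xi_i)^2.
$$

Then $\mathbb E_\sigma e^{Z_\pm(t)}\le1$ for each $t$. By (2), for every $Q$,

$$
\lambda\Big|\sum_i\sigma_i\psi_Q(\xi_i)\Big|\le\frac{\lambda^2nv^2}{2}+H+\log\mathbb E_\Pi\big(e^{Z_+}+e^{Z_-}\big).
$$

By Jensen's inequality, the last term has expectation at most $\log2$. Optimizing $\lambda$ bounds the expected supremum of $|\sum_i\sigma_i\psi_Q(\xi_i)|$ by $v\sqrt{2n(H+\log2)}\le2v\sqrt{nH}$. Symmetrization contributes a factor of two.

(b) Since $e^{-z}\le1-z/2$ on $[0,1]$, the variable $Z(t)=n\big(\frac12P\psi(t;\cdot)-P_n\psi(t;\cdot)\big)$ satisfies $\mathbb E_Se^{Z(t)}\le1$. Apply (2) and Jensen's inequality. ∎

The next lemma controls the first term of (1). A pointwise bound would not be enough, because $y_1$ can lie far outside $B$.

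**Lemma 3.** If $g$ is $L$-smooth, $g(0)=0$ and $\nabla g(0)=0$, then $\mathbb E\,g(y_1)^2\le(21L)^2$ for every $x\in B$.

*Proof.* Let $v_j=a_j-\mathbb Ea_j$, so that $\|v_j\|\le2r_j$. Put $z_j=y_1-v_j=x+\sum_{i\ne j}v_i$.

Fix a unit vector $e$ and define $h(z)=g(z+e)-g(z)$. This function is $L$-Lipschitz, and $|h(z)-\langle\nabla g(z),e\rangle|\le L/2$. In particular $|h(x)|\le3L/2$. Two applications of Lemma 1 give $|\mathbb Eh(z_j)-h(x)|\le4L$, and (F1) gives $\operatorname{Var}h(z_j)\le4L^2$. Hence

$$
\|\langle\nabla g(z_j),e\rangle\|_{L^2}\le\tfrac L2+\tfrac{3L}2+4L+2L=8L.
$$

Since $v_j$ is independent of $z_j$, conditioning on $v_j$ yields

$$
\|g(y_1)-g(z_j)\|_{L^2}\le8L\cdot2r_j+\tfrac L2(2r_j)^2\le18Lr_j.
$$

By (F1), $g(y_1)$ has standard deviation at most $18L$. By Lemma 1, its mean has absolute value at most $L/2+2L$. ∎

**Lemma 4.** Let $g$ be $L$-smooth. For each $m$ there is a function $\psi_m$ of the atoms of $y_{2m}$, not depending on $x$, such that $|\psi_m|\le L/(2m)$ everywhere and

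$$
\mathbb E\psi_m=\mathbb E\,g(y_{2m})-\mathbb E\,g(y_m)\quad\text{for every }x\in B.
$$

*Proof.* Denote the atoms by $a_j^i$, where $i\le2m$ and $j\le\ell$. With independent signs $\sigma_{ij}$, set

$$
\hat y=y_{2m}+\sum_{i\le m}\sum_{j\le\ell}\sigma_{ij}\frac{a_j^{2i}-a_j^{2i-1}}{2m},
\qquad \psi_m=g(y_{2m})-\mathbb E_\sigma g(\hat y).
$$

For fixed atoms, the squared norms of the increments sum to at most $m\sum_j(r_j/m)^2\le1/m$. Lemma 1 gives the bound on $\psi_m$. For fixed signs, $m\hat y$ is the sum of one atom from each pair, so $\hat y$ has the law of $y_m$. This gives the expectation. ∎

## B. Omitted Proofs

### B.1 Uniform Convergence

**Proof of Theorem 1.** For $\|u\|_*\le1$, independence of the atoms gives

$$
\mathbb E\langle u,y_1\rangle^2\le\langle u,x\rangle^2+\sum_jr_j^2\le2.
$$

Lemma 2(a), applied to $\langle u,y_1\rangle$, shows that $\Gamma\le4\sqrt{2K}\le6\sqrt K$.

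The linear part of $f$ contributes at most $G\Gamma/\sqrt n$ to $\mathcal U_n$. For the remainder $g$, Lemma 1 shows that the series (1) converges uniformly in $x\in B$ and $\xi$. By Lemmas 3 and 2(a), the term $g_1$ contributes at most $84L\sqrt{K/n}$. By Lemma 4 and Lemma 2(a) with $H=2mK$, the term $g_{2m}-g_m$ contributes at most

$$
4\cdot\frac{L}{2m}\sqrt{\frac{2mK}{n}}=2\sqrt2\,L\sqrt{\frac{K}{mn}}.
$$

The sum over $m=1,2,4,\dots$ is less than $10L\sqrt{K/n}$. This proves the main bound.

For the $\ell_1$ ball, take $\ell=1$ and the uniform prior on $\{0,\pm e_1,\dots,\pm e_d\}$, so that $K=\log(2d+1)$. Every point used in Lemmas 1 and 4 is a convex combination of atoms and lies in $B$. Lemma 3 can be replaced by the pointwise bound $|g(y_1)|\le L/2$. Thus only smoothness on $B$ is used. ∎

**Proof of Theorem 2.** *Upper bound.* Use the $\ell_1$ rounding just described. Taylor remainders are now at most $\|v\|_1^{1+\nu}$. The proofs of Lemmas 1 and 4 therefore give $|g-g_m|\le4m^{-\nu}$ and $|\psi_m|\le m^{-\nu}$. Also $|g(y_1)|\le1$. Stop the series (1) at the first power of two $\bar m\ge1/\rho$. Lemma 2(a) yields

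$$
\mathcal U_n\lesssim\sqrt\rho+\sqrt\rho\sum_{m=1,2,4,\dots;\ m<\bar m}m^{1/2-\nu}+\bar m^{-\nu},
$$

which gives the three cases.

*Lower bound.* Let $m=\lceil8n/\log_2d\rceil\le n$, and take $m$ disjoint blocks of $D=\lfloor d/m\rfloor\ge\sqrt d/2$ coordinates. Consider the $D^m$ sets containing one coordinate from each block. Each meets at most $2^mD^{m/2}$ of these sets in more than $m/2$ points. Greedy selection gives a family $W$ with pairwise intersections at most $m/2$ and

$$
|W|\ge(D/4)^{m/2}\ge d^{m/8}\ge2^n.
$$

Put $x_w=\mathbf 1_w/m$ and $r=1+\nu$. A data point is a uniformly random subset $V\subseteq W$. Define

$$
C_V=\operatorname{conv}\big(\{0\}\cup\{x_w/2:w\in W\}\cup\{x_w:w\notin V\}\big),\qquad
f(x;V)=\tfrac18\operatorname{dist}_{\ell_r}(x,C_V)^r.
$$

This loss is convex and nonnegative, and it vanishes at the origin. Apply the scalar inequality $|a+b|^r+|a-b|^r\le2|a|^r+2|b|^r$ at a point of $C_V$ nearest to $x$. This gives

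$$
f(x+v)+f(x-v)-2f(x)\le\tfrac14\|v\|_1^r.
$$

Hence $f$ is differentiable, and its Bregman divergence satisfies $0\le D_f(x+v,x)\le\frac14\|v\|_1^r$. For $t=\|y-x\|_1$ and $\|e\|_1=1$, convexity gives

$$
t\langle\nabla f(y)-\nabla f(x),e\rangle\le D_f(y+te,x)-D_f(y,x)\le t^r.
$$

This is the required Hölder condition.

If $w\notin V$, then $f(x_w;V)=0$. If $w\in V$, then $\langle\mathbf 1_w,\cdot\rangle\le1/2$ on $C_V$, so Hölder's inequality gives $f(x_w;V)\ge m^{-\nu}/32$. With probability $1-(1-2^{-n})^{|W|}\ge1-1/e$, some $w$ lies in none of the sampled sets. For this $w$ we have $F_S(x_w)=0=\min_BF$, while $F(x_w)\ge m^{-\nu}/64\gtrsim\rho^\nu$. ∎

### B.2 ERM

**Proof of Proposition 1.** Put $\varphi=\sqrt f$. A nonnegative $L$-smooth function on $\mathbb R^d$ satisfies $\|\nabla f\|_*^2\le2Lf$. Hence $\varphi$ is $\sqrt{L/2}$-Lipschitz.

*Concentration.* Fix $x\in B$ and $\xi$, and let $\tau^2=L/m$. Changing an atom of type $j$ changes $\varphi(y_m)$ by at most $\sqrt{2L}\,r_j/m$. By (F1), $\operatorname{Var}\varphi(y_m)\le\tau^2/2$, and each tail at $t$ is at most $e^{-t^2/\tau^2}$. Lemma 1 gives $|\mathbb Ef(y_m)-f(x)|\le2\tau^2$. Thus $|(\mathbb E\varphi(y_m))^2-\varphi(x)^2|\le\frac52\tau^2$, and so $|\mathbb E\varphi(y_m)-\varphi(x)|\le2\tau$.

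Let $\Lambda=\log(en/K)\ge1$ and $\beta=e^{-\Lambda}$. For a threshold $t>0$, choose $m=\lceil36L\Lambda/t^2\rceil$. Then $2\tau+\tau\sqrt\Lambda\le t/2$. Each tail of $\varphi(y_m)-\varphi(x)$ at $t/2$ is therefore at most $\beta$, which gives

$$
\mathbf 1\{\varphi(x)\ge2t\}-\beta\le\Pr\{\varphi(y_m)>3t/2\}\le\mathbf 1\{\varphi(x)>t\}+\beta.
$$

*One threshold.* Define

$$
Y(t)=\sup_{x\in B}\Big(\tfrac12P\{\varphi(x;\cdot)\ge2t\}-P_n\{\varphi(x;\cdot)>t\}\Big).
$$

Lemma 2(b), applied to the indicator of $\varphi(y_m)>3t/2$, gives $\mathbb EY(t)\le mK/n+3\beta/2$.

*Summing the thresholds.* Let $t_j=2^{-j}\sqrt{2L}$ for $1\le j\le I=\lceil\Lambda\rceil$. Every $z\in[0,\sqrt{2L}]$ satisfies

$$
z^2\le16\sum_jt_j^2\mathbf 1\{z\ge2t_j\}+4t_I^2,\qquad
\sum_jt_j^2\mathbf 1\{z>t_j\}\le\tfrac43z^2.
$$

Consequently, for all $x\in B$,

$$
F(x)\le\tfrac{128}{3}F_S(x)+32\sum_jt_j^2Y(t_j)+4t_I^2.
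$$

Since $\sum_jt_j^2\le L$ and $4^{-I}\le\beta\le K/n$, the last two terms have expectation at most

$$
32\Big(\frac{(36I\Lambda+1)LK}{n}+\frac{3\beta L}{2}\Big)+8L\beta\lesssim\frac{LK\Lambda^2}{n}.\qquad∎
$$

**Proof of Theorem 3.** Let $x^*$ minimize $F$ on $B$, and define

$$
D(x;\xi)=f(x;\xi)-f(x^*;\xi)-\langle\nabla f(x^*;\xi),x-x^*\rangle.
$$

This loss is nonnegative, $L$-smooth, and at most $2L$ on $B$. Put

$$
\Delta=\sup_{x\in B}\big(PD(x;\cdot)-43P_nD(x;\cdot)\big),\qquad Z=\nabla F_S(x^*)-\nabla F(x^*).
$$

Let $\hat x$ be any empirical minimizer. Optimality of $x^*$ gives $b:=\langle\nabla F(x^*),\hat x-x^*\rangle\ge0$. The inequality $F_S(\hat x)\le F_S(x^*)$ gives $P_nD(\hat x;\cdot)+b\le2\|Z\|_*$. Therefore

$$
F(\hat x)-F(x^*)=PD(\hat x;\cdot)+b\le43\big(P_nD(\hat x;\cdot)+b\big)+\Delta\le86\|Z\|_*+\Delta.
$$

Finally, $\mathbb E\|Z\|_*\le(G+L)\Gamma/\sqrt n$, and Proposition 1 bounds $\mathbb E\Delta$. ∎

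### B.3 Lower Bounds

**Proof of Theorem 4.** Let $A=J^\top$, with $J$ as in Definition 2. Then $\|Ax\|_2\le\|x\|$. The support function of $AB$ at $v$ is $\|Jv\|_*\ge\|v\|_2/2$, so $AB$ contains the Euclidean ball of radius $1/2$.

By (F5), choose a set $W$ of $N\ge\max\{2,e^{ck}\}$ unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/2$. For each $w\in W$, choose $x_w\in B$ with $Ax_w=w/2$. A data point is a subset $V\subseteq W$ containing each element independently with probability $\theta$. Define

$$
C_V=\operatorname{conv}\big(\{0\}\cup\{w/4:w\in W\}\cup\{w/2:w\notin V\}\big),\qquad
f(x;V)=\tfrac L2\operatorname{dist}_{\ell_2}(Ax,C_V)^2.
$$

Half the squared distance to a closed convex set is convex and 1-smooth in $\ell_2$. Thus $f$ satisfies Assumptions 1 and 2, with $\nabla f(0;V)=0$. If $w\in V$, then $\langle w,\cdot\rangle\le1/4$ on $C_V$, and the point of $C_V$ nearest to $w/2$ is $w/4$. Hence

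$$
f(x_w;V)=\tfrac L{32}\mathbf 1\{w\in V\}.
$$

These variables are independent across $w$. Taking $\theta=1/2$ and applying (F3) proves the bound on $\mathcal U_n$.

For ERM, take $\theta=\min\{1/2,\log N/(2n)\}$. A fixed $w$ lies in no sampled set with probability $(1-\theta)^n\ge e^{-2\theta n}\ge1/N$. With probability at least $1-1/e$, some $w$ has this property. Then $x_w$ is an empirical minimizer with excess risk $\theta L/32\gtrsim L\min\{1,k/n\}$.

For the linear instance, let $b=\min\{d,\lceil e^q\rceil\}$. Then $b^{1/q}\le2e$ and $\log(eb)\ge q_d$. Take $f(x;\xi)=G\langle\xi,x\rangle$, where $\xi_1=-\gamma$, the coordinates $\xi_2,\dots,\xi_b$ are independent signs times $b^{-1/q}/2$, and the rest are zero. For $\gamma\le1/2$ we have $\|\xi\|_q\le1$.

Choose $\gamma=c\min\{1,\sqrt{q_d/n}\}$ with $c$ small. By (F3), with constant probability the sample mean $\bar\xi$ satisfies $\|\bar\xi\|_q\ge2\gamma$. The empirical minimizer then has $\hat x_1=(\gamma/\|\bar\xi\|_q)^{q-1}\le1/2$ if $p>1$, and $\hat x_1=0$ if $p=1$. Its excess risk is $G\gamma(1-\hat x_1)\ge G\gamma/2$. For Schatten norms, use the same instance on diagonal matrices. ∎

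### B.4 Rounding Costs

**Proof of Theorem 5.** We use one observation throughout. Suppose that each $x\in B$ is the mean of a distribution on atoms of norm at most $R$, with KL divergence at most $h$ from a fixed prior. Drawing $\ell=\lceil R^2\rceil$ independent atoms and dividing each by $\ell$ gives a rounding of cost $\lceil R^2\rceil h$. A uniform prior on $N$ atoms always allows $h=\log N$.

*Part 1.* Let $R=d^{1/q}$, so that $\|x\|_1\le R$ on $B$. Give the atom $R\operatorname{sign}(x_j)e_j$ probability $w_j=|x_j|/R$, and put the remaining mass at $0$. The prior gives mass $1/2$ to $0$ and $1/(4d)$ to each of $\pm Re_j$. The divergence is at most

$$
\log4+\sum_jw_j\log(dw_j).
$$

The sum is at most $\log d$. For $p>1$, the inequality $\log t\le t^{p-1}/(p-1)$ also bounds it by

$$
\frac{d^{p-1}\|x\|_p^p}{(p-1)R^p}\le\frac1{p-1}\le q.
$$

Hence $K\lesssim q_d\,d^{2/q}$.

To bound $k$, note that $\|\cdot\|_q\le\|\cdot\|_2$. Take $\lfloor d/b\rfloor$ disjoint blocks of size $b=\min\{d,\lceil e^q\rceil\}$. Keep the largest coordinate of the Gaussian vector $\zeta$ in each block and apply Jensen's inequality:

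$$
\mathbb E\|\zeta\|_q\ge\lfloor d/b\rfloor^{1/q}\,\mathbb E\max_{j\le b}|\zeta_j|\gtrsim d^{1/q}\sqrt{q_d}.
$$

Now (F2) gives $k\gtrsim q_d\,d^{2/q}$.

The bound on $\Gamma$ follows from symmetrization and (F4). When $q$ exceeds $\max\{2,\log(ed)\}$, first pass to that exponent, which changes the norm by a factor of at most $e$.

*Part 2.* On $B$, the nuclear norm is at most $s^{1/q}$. By (F5) and duality, $B$ lies in the convex hull of the matrices $\pm2s^{1/q}uv^\top$, where $u,v$ range over a net of size at most $9^s$. The observation gives $K\lesssim s^{1+2/q}$.

The Schatten-$q$ norm lies between $s^{1/q-1/2}\|\cdot\|_F$ and $\|\cdot\|_F$. Since $\mathbb E\|\zeta\|_F\gtrsim s$, (F2) gives $k\gtrsim s^{1+2/q}$. The bound on $\Gamma$ follows as in Part 1.

*Part 3.* Put $\phi(t)=\|e_1+\dots+e_t\|$. The $t$-th largest absolute coordinate of any $x\in B$ is at most $1/\phi(t)$. For each power of two $b\le d$, choose $t_b\le b$ minimizing $\phi(t)^2/t$, and define

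$$
R_b=\frac{b\,\phi(t_b)}{t_b\,\phi(b)}\ge1,\qquad \kappa_b=R_b^2t_b.
$$

We first show that $\kappa_b\lesssim k\log(ed)$. If $x\in B$ is supported on the first $b$ coordinates, then

$$
\|x\|_2^2\le\sum_{t\le b}\frac1{\phi(t)^2}\le\frac{t_b}{\phi(t_b)^2}\log(eb).
$$

On those coordinates, it follows that $\|u\|_*\le\sqrt{t_b\log(eb)}\,\|u\|_2/\phi(t_b)$. Also $\mathbb E\|\zeta\|_*\ge\mathbb E\|\zeta\|_1/\phi(b)\gtrsim b/\phi(b)$. Thus (F2) gives $k\gtrsim\kappa_b/\log(eb)$.

To construct the rounding, rank the coordinates of $x\in B$ by absolute value. Write $x=\sum_bx^{(b)}$, where $x^{(b)}$ keeps the ranks from $b$ to $\min\{2b-1,d\}$. There are $I\le1+\log_2d$ pieces.

The piece $x^{(b)}$ is a convex combination of vectors with exactly $b$ nonzero entries, each equal to $\pm1/\phi(b)$. Each such vector is the mean of its restriction to a uniformly random $t_b$-subset of its support, multiplied by $b/t_b$. Hence $x^{(b)}$ lies in the convex hull of a fixed set of at most $(2d)^{t_b}$ atoms of norm $R_b$.

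For this piece, draw $m_b=\lceil IR_b^2\rceil$ independent atoms with mean $x^{(b)}$, divide each by $m_b$, and use uniform priors. The squared radii sum to $\sum_bR_b^2/m_b\le1$. The cost is at most

$$
\sum_bm_bt_b\log(2d)\le2I\log(2d)\sum_b\kappa_b\lesssim k\log^4(ed).\qquad∎
$$
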